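# A diverging number of mobility edges for the Laplacian on random graphs of polynomial connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Laplacian of the Erdős–Rényi graph with $N$ sites and edge probability $p=N^{-\gamma}$, for any fixed $0<\gamma<1$. We prove that the far tails of its spectrum break into a hierarchy of peaks. The first generation is that of the single defect approximation. Generation $k$ is carried by trees of $k$ defects and is displaced by algebraic integers. Excluding borderline values of the parameters, we find the weight of each peak and the nature of all but a vanishing fraction of its eigenvectors. In a peak of $M$ eigenvalues, they are localized on $k$ sites if $pM^2$ is polynomially small, and extend over $pM^2N^{o(1)}$ sites if it is polynomially large. Localized and extended intervals therefore alternate, and the number of alternations grows faster than $\sqrt{Np\log N}$.

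PACS numbers: 63.50.+x, 71.23.An, 72.15.Rn

The picture of a disordered spectrum that grew out of Anderson's work [1] has extended states in the middle, localized states in the tails, and one mobility edge on each side. One may ask whether it survives when the disorder is purely geometrical, as for diffusion on a random graph [2].

Biroli and Monasson [3] took up this question for the Laplacian of the Erdős–Rényi graph. Their diagonalizations at mean connectivity 20 showed tails made of regularly spaced peaks, with an oscillating inverse participation ratio. They traced each peak to the sites of one abnormal connectivity. They computed its position and weight by a single defect approximation (SDA), in which one such site is coupled to an effective medium. They located two mobility edges, and suggested that iterating the approximation would describe a "fractal" structure of the peaks.

Rigorous results on this matrix mostly concern the centre and the ends of the spectrum. Huang and Landon [4] proved delocalization in the bulk at polynomial connectivity. The extreme eigenvalues were studied by Rivier [5] and, for dense graphs, by Campbell, Luh and O'Rourke [6]. At logarithmic connectivity, Ducatez and Rivier [7] matched the lowest eigenvalues with small trees of weakly connected sites.

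More is known for related operators. Alt, Ducatez and Knowles [8] established localized and delocalized phases for the adjacency matrix at logarithmic connectivity, where Tarzia [9] predicted partially delocalized tail states. Liu and Lopatto [10] proved a mobility edge for the Anderson model on random regular graphs. States that extend over a fractional power of the volume are known in the Rosenzweig–Porter model [11,12]. For models of that type, Cipolloni, Erdős and Henheik [13] also treat a mobility edge, and re-entrant localization as a coupling is varied.

In this letter we determine the hierarchy of peaks, and the eigenvectors inside them, when the mean connectivity is a power of $N$. The outcome departs from the usual picture: as the energy moves through the tail of a single graph, the eigenvectors change their nature polynomially many times. We know of no earlier proof or prediction of this alternation.

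Let $A$ be the adjacency matrix of $G(N,p)$, with $p=N^{-\gamma}$ and $0<\gamma<1$, and put $q=Np$. Let $D_x$ be the degree of site $x$, and $\pi$ its binomial law. The Laplacian is $L=\operatorname{diag}(D_x)-A$; the matrix of [3] is $L/q$. Eigenvectors are taken from any real orthonormal eigenbasis. The *mass* of $\psi$ on a set $\Gamma$ is $\|\psi_\Gamma\|^2=\sum_{x\in\Gamma}\psi(x)^2$.

Fix $\delta>0$ and integers $c=c_N$, on either side of $q$, such that
$$\frac{(c-q)^2}{q\log N}\longrightarrow 1-\gamma+2\delta .\tag{1}$$
By Stirling's formula, $w:=q\pi(c)=N^{-\delta+o(1)}$. This is essentially the mean number of neighbours of degree $c$ of a site. Define
$$\bar g=\sum_{d\ne c}\frac{\pi(d)}{d-c},\qquad \lambda_c=c\,\bigl(1-(1-p)\bar g\bigr).\tag{2}$$
This refines the Cayley tree eigenvalue $c\,(1-1/(q-c))$ found in [3].

A *weighted tree* is a tree $T$ on $\{1,\dots,k\}$ together with integers $m_1,\dots,m_k$. Its eigenvalues are those of $\operatorname{diag}(m_i)-A_T$. The *order* $k(\theta)$ of a real number $\theta$ is the smallest size of a weighted tree with eigenvalue $\theta$, and is infinite if there is none. By a theorem of Salez [14], it is finite exactly when $\theta$ is a totally real algebraic integer. In that case, with $k=k(\theta)$, let $k!\,\nu(\theta)$ be the number of weighted trees of size $k$ with eigenvalue $\theta$. Lemma 1 shows that this number is finite.

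**Theorem.** *Assume (1). Let $\theta\in\mathbb R$, $k=k(\theta)$, and $I=[\lambda_c+\theta-a,\lambda_c+\theta+a]$, where $a>0$ is fixed and sufficiently small. With probability tending to one, the following hold.*

*(i) If $k\delta>\gamma$, including the case $k=\infty$, then $L$ has no eigenvalue in $I$.*

*(ii) If $k\delta<\gamma$, then $L$ has $(\nu(\theta)+o(1))M$ eigenvalues in $I$, where*
$$M=w^k/p=N^{\gamma-k\delta+o(1)}.$$

*(iii) If $\gamma/2<k\delta<\gamma$, all but a fraction $o(1)$ of the corresponding eigenvectors are within $o(1)$, in $\ell^2$ norm, of a unit vector supported on $k$ sites. These sites span a tree, and the vector is the $\theta$-eigenvector of that tree with weights $D_x-c$.*

*(iv) If $k\delta<\gamma/2$ and $\varepsilon>0$ is fixed, all but a fraction $o(1)$ of the corresponding eigenvectors have mass $1-o(1)$ on some set of at most $N^{\gamma-2k\delta+\varepsilon}$ sites, and mass $o(1)$ on every set of at most $N^{\gamma-2k\delta-\varepsilon}$ sites.*

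| order $k$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| example of $\theta$ | $0$ | $\sqrt2-1$ | $\sqrt3-1$ | $\sqrt{2+\sqrt2}-1$ | $1/2$ |
| eigenvalues near $\lambda_c+\theta$ | $N^{0.39}$ | $N^{0.28}$ | $N^{0.17}$ | $N^{0.06}$ | none |
| sites carrying an eigenvector | $N^{0.28}$ | $N^{0.06}$ | 3 | 4 | |

*Table 1. The theorem for $\gamma=1/2$ and $\delta=0.11$, with powers of $N$ given up to $N^{o(1)}$. All five energies lie in one interval of unit length.*

For $\theta=0$, the peak holds $(1+o(1))N\pi(c)$ eigenvalues, in agreement with the weights observed in [3]. These single defect peaks change from extended to localized at $|c-q|\sim\sqrt{q\log N}$. Throughout the range $\sqrt{1-\gamma}<|c-q|/\sqrt{q\log N}<1$, however, localized peaks of higher order lie between them.

**Corollary.** *For each $0<\gamma<1$ there is a sequence $\omega_N\to\infty$ with the following property. With probability tending to one, there are at least $\omega_N\sqrt{q\log N}$ disjoint intervals, each containing at least $N^{\gamma/4}$ eigenvalues, on which the mean inverse participation ratio $\sum_x\psi(x)^4$ is alternately at least $1/4$ and $o(1)$.*

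It is in this sense that the number of mobility edges diverges.

A simpler model explains the exponents, although the proof does not use it. Degrees are integers, so a tree of $k$ sites with degrees close to $c$ resonates at $\lambda_c$ plus an eigenvalue of a weighted tree. About $M$ trees resonate near $\lambda_c+\theta$. Their environments scatter their energies over a width $N^{-o(1)}$, and the medium couples any two of them with an amplitude of about $\sqrt p$. This is a Rosenzweig–Porter model of size $M$, in which the golden rule mixes $pM^2$ levels.

Before turning to the proof, we record an arithmetical fact and deduce the corollary.

**Lemma 1.** *Let $k$ be a positive integer with $k(\theta)\ge k$. If $a>0$ is small enough, only finitely many weighted trees with at most $k$ sites have an eigenvalue within $5a$ of $\theta$. Each has exactly $k$ sites, and its only eigenvalue there is $\theta$, which is simple.*

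*Proof.* Suppose that distinct weighted trees with at most $k$ sites have eigenvalues tending to $\theta$. Along a subsequence the tree is fixed, each weight is constant or diverges, and some weight diverges. The unit eigenvectors tend to zero at the diverging sites. Any limit of them is a $\theta$-eigenvector of the remaining forest, which contradicts $k(\theta)\ge k$.

This proves finiteness, and shrinking $a$ removes all eigenvalues other than $\theta$. By minimality, a $\theta$-eigenvector vanishes nowhere, so $\theta$ is simple. ∎

*Proof of the corollary from the theorem.* The numbers $(\sqrt{m^2+4}-m)/2$, $m\ge1$, lie in $(0,1)$ and have order 2. Let $\theta$ be one of them, with eigenvector $u$. Attaching a leaf of large weight $m'$ at a site $x$ gives the eigenvalue $\theta-u(x)^2/m'+O(m'^{-2})$. By Lemma 1, it has order 3. Hence $(0,1)$ contains arbitrarily long increasing sequences whose orders alternate between 2 and 3. Fix one.

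Let $c$ run over the integers for which the left side of (1) lies in $[1-\gamma+0.36\gamma,\;1-\gamma+0.48\gamma]$. Their number is of order $\sqrt{q\log N}$. For these values, order 2 falls under (iv), order 3 falls under (iii), and $M\ge N^{0.28\gamma-o(1)}$.

By passing to subsequences, the theorem holds uniformly in these $c$. By Markov's inequality, its conclusions hold simultaneously for all but a fraction $o(1)$ of them. The intervals are correctly ordered because
$$|\lambda_{c+1}-\lambda_c-1|=O\Bigl(|\bar g|+w+q\sum_{d\ne c}\frac{\pi(d)}{(d-c)^2}\Bigr)=o(1)$$
by (3) below. Finally, let the length of the sequence grow slowly. ∎

---

We now prove the theorem. We first justify the effective medium and count the eigenvalues. We then bound the size of the eigenvectors from above, and finally from below.

If $k(\theta)=\infty$, let $k$ denote any integer with $k\delta>\gamma$, and put $\nu(\theta)=0$. Take $a\le1/10$ as in Lemma 1, and set
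$$I_s=[\lambda_c+\theta-sa,\ \lambda_c+\theta+sa],\qquad \kappa=\frac{\min(\delta,\gamma,1-\gamma)}{10k},\qquad \Delta=N^\kappa,\qquad \eta_0=N^{\kappa/20}.$$
We write $n(J)$ for the number of eigenvalues in $J$, $e_x$ for the coordinate vectors, and $\mathbf 1$ for the constant vector. The relation $X\lesssim Y$ means $X=O(Y)$.

An event holds *with overwhelming probability* (w.o.p.) if its complement is less likely than any prescribed negative power of $N$. Implicit constants may depend on that power. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le N^{\epsilon}Y$ w.o.p. for every fixed $\epsilon>0$.

We freely intersect polynomially many such events. Spectral parameters are handled by polynomial nets, since all derivatives involved are polynomially bounded. We allow the graph to have $N-O(\log^2N)$ sites, with $p,q,c,\lambda_c$ unchanged. All estimates are uniform in this range, so they also apply after sites have been deleted.

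The *defects* are the sites of $S=\{x:|D_x-c|\le\Delta\}$. The *clusters* are the components of the graph induced on $S$. Put $g_x=1/(D_x-c)$ outside $S$, and $g_x=0$ on $S$.

**Lemma 2.** *We have $\bar g=O((q\log N)^{-1/2})$. Moreover, w.o.p. and for all $x$:*

*(a) $D_x=q+O(\sqrt{q\log N})$, and $p\,\#\{j:|D_j-c|\le2\Delta\}\le1/\Delta$;*

*(b) $\sigma:=p\sum_j g_j^2=O(1/\log N)$, and $p\sum_jg_j=q\bar g+O(1/\Delta)$;*

*(c) $\sum_{j\sim x}g_j^2=O(1/\log N)$, and $\sum_{j\sim x}g_j=D_x\bar g+o(1)$;*

*(d) the component $C(x)$ of $x$ in the graph induced on $S\cup\{x\}$ has at most $K$ sites, where $K$ is a constant.*

*Proof.* Write $g_x=g(D_x)$ and $g_*=1/(q-c)$. We claim that
$$q\,\mathbb E(g_x-g_*)^2=O(\log^{-2}N),\qquad q\,\mathbb Eg_x=q\bar g+o(1/\Delta).\tag{3}$$
In the first quantity, degrees $d$ with $|d-q|\le|c-q|/2$ contribute $O(q^2/(c-q)^4)$. Degrees with $|d-c|\le\sqrt q$ satisfy $\pi(d)\prec\pi(c)$ and contribute $\prec w$. The others have polynomially small total probability and satisfy $q(g(d)-g_*)^2\lesssim1$.

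In the second quantity, the omitted terms of $\bar g$ contribute $O(w\log N)$, and a change in the number of sites contributes $\prec p$. This proves (3). In particular, $|\bar g-g_*|\lesssim1/(\sqrt q\log N)$.

Each edge enters two degrees, so Finner's inequality [15] gives
$$\mathbb E\,e^{\sum_x f(D_x)}\le\prod_x\bigl(\mathbb E\,e^{2f(D_x)}\bigr)^{1/2}.$$
Sums over the degrees therefore obey Bernstein's inequality up to a factor two. This gives (a), (b), and $p\sum_j(g_j-g_*)^2=O(\log^{-2}N)$.

For (c), condition on the graph with $x$ deleted, whose degrees we call $D^x_j$. If $j\sim x$, then $g_j=g(D_j^x+1)$. The preceding estimates hold for $g(\cdot+1)$, with error $O(1/\log N)$ in the linear sum. Bernstein's inequality gives the first claim, and also
$$\sum_{j\sim x}(g_j-g_*)=q(\bar g-g_*)+O(\log^{-1/2}N).$$
The second claim follows because $(D_x-q)(\bar g-g_*)=o(1)$.

Finally, given the edges inside a bounded set, its degrees are independent. Each takes any given value within $\Delta$ of $c$ with probability $(1+o(1))\pi(c)$. Summing over spanning trees, for fixed $l$,
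$$\mathbb E\,\#\{\text{connected sets of }l\text{ defects}\}\lesssim(w\Delta)^l/p.\tag{4}$$
Requiring a cycle costs a further factor $p$. In the same way, $\mathbb P(|C(x)|>K)\lesssim(w\Delta)^K$, which proves (d). ∎

We shall use the following standard large deviation bounds.

**Lemma 3.** *Let $(\chi_j,\chi_j')$ be independent pairs of bounded centred variables with variances $O(p)$. For deterministic vectors $y_j,y_{jl}$ in a Hilbert space,*
$$\Bigl\|\sum_j\chi_jy_j\Bigr\|^2\prec p\sum_j\|y_j\|^2+\max_j\|y_j\|^2,$$
$$\Bigl\|\sum_{j\ne l}\chi_j\chi_l'y_{jl}\Bigr\|^2\prec p^2\sum_{j,l}\|y_{jl}\|^2+p\max_j\sum_l\bigl(\|y_{jl}\|^2+\|y_{lj}\|^2\bigr)+\max_{j,l}\|y_{jl}\|^2 .$$
*In each line, the expectation of the left side is at most a constant times the first term on the right. The second bound also holds for $\sum_{j\ne l\in B}\|y_{jl}\|^2$, if $B$ contains each index independently with probability $O(p)$.*

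*Proof.* The expectations follow by orthogonality. By decoupling, symmetrization and Khintchine's inequality [16], the $2m$-th moment of the norm of the double sum is at most a constant times
$$\mathbb E\Bigl(\sum_{j,l}|\chi_j|^2|\chi_l'|^2\|y_{jl}\|^2\Bigr)^m,$$
with the two families now independent. Expand the power and sum over one pair of indices at a time. A pair with two, one or no new indices gives the first, second or third term respectively. The other claims are proved in the same way. ∎

Next we couple a bounded set $C$ of sites to the rest of the graph. Let $L^C$ and $D^C_j$ be the Laplacian and degrees of the graph with $C$ deleted. Let $b=(A_{jx})_{j\notin C,\,x\in C}$, with columns $b_x$. Put $V=\operatorname{diag}(\sum_xb_x)$, and let $B$ be its support. Then
$$L=\begin{pmatrix}L_{CC}&-b^T\\-b&L^C+V\end{pmatrix}.$$
The neighbours of $C$ thus enter twice, through $b$ and through $V$.

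**Lemma 4.** *Let a complex symmetric matrix $R$ and a set $\mathcal R$ of sites be determined by the deleted graph. Assume*
$$\|R\|\le\log^2N,\qquad\|R\mathbf 1\|\lesssim\sqrt N/q,\qquad p\|R\|_{HS}^2\lesssim1,\qquad p|\mathcal R^c|\le1,$$
*and $\|Re_j\|\le\rho\le1/\eta_0$ for $j\in\mathcal R$. Set $r_j=R_{jj}/(1+R_{jj})$ on $\mathcal R$, $r_j=0$ elsewhere, and*
$$Z_x=\sum_jb_x(j)r_j-p^2\operatorname{Tr}R .$$
*Then, w.o.p. on the event $B\subset\mathcal R$, the matrix $1+VR$ is invertible, $\|(1+VR)^{-1}b-b\|\lesssim1$, and*
$$\Sigma:=b^TR(1+VR)^{-1}b=\operatorname{diag}(Z_x)+O_\prec(\rho+\sqrt p).\tag{5}$$
*Condition further on the edges inside $C$ and on degrees $q+O(\sqrt{q\log N})$ in $C$. Then the norm of the error in (5), restricted to the above event, has expectation $\prec\sqrt p$.*

*Proof.* Set the rows of $b$ outside $\mathcal R$ to zero. This changes nothing on the event considered. Split $R=R_d+R_o$ into its diagonal and off-diagonal parts. Put $U=(1+VR_d)^{-1}b$ and $W=(1+VR_d)^{-1}V$. The rows of $U$ are independent and bounded.

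We have $1+VR=(1+VR_d)(1+WR_o)$, and Lemma 3 gives $\|(R_o)_{BB}\|_{HS}\prec\rho+\sqrt p$. Since $W$ is supported on $B$, invertibility follows, and
$$\begin{aligned}\Sigma&=b^TR_dU+U^TR_o(1+WR_o)^{-1}U\\&=b^TR_dU+U^TR_oU+O(\|1_BR_oU\|^2).\end{aligned}\tag{6}$$

Consider the first term. Up to an error $O(\sum_{j:V_{jj}\ge2}|R_{jj}|^2)$, its diagonal entries are $\sum_jb_x(j)r_j$ and its other entries are $\sum_jb_x(j)b_y(j)R_{jj}$. The error has mean $O(p)$ and is $\prec p+\rho^2$. The off-diagonal sums have mean $p^2\operatorname{Tr}R+O_\prec(p)$, variance $O(p)$, and fluctuations $\prec\rho+\sqrt p$.

Each column of $\mathbb EU$ differs from $p\mathbf1$ by a vector of norm $O(\sqrt p)$, and $\|R_o\mathbf 1\|\lesssim p^{-1/2}$. Hence $\|R_o\mathbb EU\|\prec\sqrt p$. Moreover, every entry of $(\mathbb EU)^TR_o\mathbb EU$ equals $-p^2\operatorname{Tr}R+O_\prec(p)$. Off the diagonal, this cancels the mean just found.

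Now write $U$ and $1_B$ as their means plus centred parts. Apply Lemma 3 with $y_{jl}=R_{jl}$ for $U^TR_oU$, and with $y_{jl}=R_{jl}e_j$ for $1_BR_oU$. Every remaining term is $\prec\rho+\sqrt p$ and has second moment $\prec p$. This proves (5). By Bernstein's inequality,
$$\|(1+VR)^{-1}b-b\|^2\lesssim\sum_{j\in B}|R_{jj}|^2+\|1_BR_oU\|^2\lesssim1 .$$

Given the degrees, the $b_x$ are independent uniform subsets of prescribed sizes. We view them as Bernoulli vectors conditioned on their sums, with parameters $p_x=p+O_\prec(p/\sqrt q)$ matching those sizes. Replacing $p$ by $p_x$ changes the scalar means above by $\prec p$, since $|\operatorname{Tr}R|\lesssim\sqrt{N/p}$.

Divide the sites into four nearly equal blocks. By the local limit theorem, the conditioned law of the rows in any two blocks has density $O(1)$ with respect to the product law. Each error term is a sum of at most sixteen pieces, each involving at most two blocks. The moment bounds therefore survive the conditioning. ∎

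The next lemma describes the effective medium. For an interval $J$ within bounded distance of $\lambda_c$, put
$$R(z)=1_{\mathbb R\setminus J}(L)\,(L-z)^{-1}.$$
Call $z$ *admissible* if $z=\lambda_c+O(1)$ and $\operatorname{dist}(z,\mathbb R\setminus J)\ge\log^{-2}N$.

**Lemma 5.** *W.o.p., at most $N^{-\kappa/2}/p$ eigenvalues lie within $\eta_0^2$ of $\lambda_c$. For admissible $z$, w.o.p.,*
$$p\|R\|^2_{HS}=O(1/\log N),\qquad p\operatorname{Tr}R=q\bar g+O(1/\log N),$$
*and, whenever $|D_j-c|>\Delta/2$,*
$$\|Re_j\|\prec\frac{\eta_0}{|D_j-c|},\qquad\Bigl|R_{jj}-\frac1{D_j-c}\Bigr|\prec\frac{\eta_0^2}{(D_j-c)^2}.$$

*Proof.* We begin with a continuity argument of the kind used for local laws [4]. For $\eta_0\le\eta\le N$, let $G=(L-\lambda_c-i\eta)^{-1}$, and let $G^x$ be its analogue with $x$ deleted. Put $\alpha=p\operatorname{Tr}G-q\bar g$, so that $p\|G\|_{HS}^2=\operatorname{Im}\alpha/\eta$.

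Suppose $|\alpha|\le\eta/4$. The resolvent $\tilde G$ of the minor $L^x+V$ differs from $G$ by a matrix of rank one and norm at most $2/\eta$. Also $G^x-\tilde G=G^xV\tilde G$. Hence $p\|G^x\|_{HS}^2\lesssim1$, and by Bernstein's inequality
$$|\operatorname{Tr}G-\operatorname{Tr}G^x|\lesssim1+\sum_{j\sim x}\|G^xe_j\|^2\lesssim1 .$$
Apply Lemma 4 with $C=\{x\}$, $R=G^x$, and $\mathcal R$ the set of all sites. It gives $\Sigma=p(1-p)\operatorname{Tr}G+O_\prec(1)$. By Schur's formula and (2),
$$G_{xx}=\frac1{D_x-c-i\eta-\zeta_x},\qquad\zeta_x:=\Sigma-(c-\lambda_c)=(1-p)\alpha+O_\prec(1).$$
Thus $|\zeta_x|\le\eta/2$, and for $D_x\ne c$,
$$\Bigl|G_{xx}-\frac1{D_x-c}\Bigr|\le\frac{3\eta}{(D_x-c)^2},\qquad\|Ge_x\|^2=\frac{\operatorname{Im}G_{xx}}\eta\le\frac6{(D_x-c)^2}.\tag{7}$$
Summing over $x$ with Lemma 2 improves the assumption to $|\alpha|\lesssim\eta/\log N$. The assumption holds at $\eta=N$. By continuity, these bounds hold w.o.p. down to $\eta_0$.

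We refine them for $\eta\le2\eta_0^2$. Let $x\notin S$ have no neighbour in $S$, and take $\mathcal R=\{j:|D_j^x-c|>\Delta/2\}$. By (7) for the deleted graph, Lemma 4 applies with $\rho=O(1/\Delta)$.

Put $\beta_j=G^x_{jj}-1/(D^x_j-c)$. For $j\sim x$ we have $D_j=D^x_j+1$ and $1/r_j=1/G^x_{jj}+1$. Therefore $r_j=g_j+\beta_j+O(\eta g_j^2/\Delta)$. Bernstein's inequality and Lemma 2 give
$$\sum_{j\sim x}\beta_j=p\sum_{j\in\mathcal R}\beta_j+O_\prec(\eta/\Delta)=\alpha+O_\prec(\eta/\Delta).$$
It follows that $\zeta_x=\alpha+f_x+O_\prec(\eta/\Delta)$, where
$$f_x=\sum_{j\sim x}g_j-pq\bar g-c(1-p)\bar g$$
is real and $O(1)$.

We now sum the expansion $G_{xx}=g_x+g_x^2(i\eta+\zeta_x)+O(\eta^2g_x^2/\Delta)$. By Lemma 2(a,c) and (7), the defects and their neighbours cause an error $O(\eta/\Delta)$. We obtain
$$\alpha=\sigma(i\eta+\alpha)+p\sum_xg_x^2f_x+O_\prec(\eta^2/\Delta).$$
Its real and imaginary parts give
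$$\operatorname{Re}\alpha=O(1/\log N),\qquad p\|G\|^2_{HS}=\frac\sigma{1-\sigma}+O_\prec(\eta/\Delta).\tag{8}$$

The main term in the second formula does not depend on $\eta$. Subtract its instances at $\eta=\eta_0^2$ and at $2\eta_0^2$. Every eigenvalue contributes positively to the difference, and those within $\eta_0^2$ of $\lambda_c$ contribute at least $3p/(10\eta_0^4)$ each. Their number is therefore $\prec\eta_0^6/(p\Delta)$, which proves the first claim.

Finally, write $R=f(L-\lambda_c)$, where $|f|\le\log^2N$. For $|s|\ge\eta_0^2$,
$$|f(s)|\lesssim\frac1{|s|},\qquad\Bigl|f(s)-\operatorname{Re}\frac1{s-i\eta_0}\Bigr|\lesssim\frac1{s^2}.$$
Together with (8) at $\eta_0$ and the first claim, this gives the two trace estimates. For all $s$,
$$|f(s)|\prec\frac{\eta_0}{|s-i\eta_0|},\qquad\Bigl|f(s)-\frac1{s-i\eta_0}\Bigr|\prec\frac{\eta_0^2}{|s-i\eta_0|^2}.$$
Together with (7), this gives the last two estimates. ∎

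We can now state an exact version of the defect approximation. Let $C$ be a bounded set with $B\cap S=\emptyset$. Form $R(z)$ from $L^C$, and put $P=1_J(L^C)$. By Lemma 5, Lemma 4 applies with $\mathcal R=\{j:|D^C_j-c|>\Delta/2\}$ and $\rho=N^{-\kappa/2}$.

For $j\in B$ we have $r_j=g_j+\beta_j+O(g_j^2)$, where now $\beta_j=R_{jj}-1/(D_j^C-c)$. Bernstein's inequality and Lemma 5 give
$$\sum_jb_x(j)\beta_j=p\sum_{j\in\mathcal R}\beta_j+o(1)=o(1).$$
Lemma 2(c) then yields, w.o.p. and for admissible $z$,
$$Z_x(z)=c-\lambda_c+(D_x-c)\bar g+o(1).\tag{9}$$
With $h_C=\operatorname{diag}(D_x-c)-A_{CC}$, it follows that
$$F(z):=L_{CC}-z-\Sigma(z)=h_C-(z-\lambda_c)-\bar g\operatorname{diag}(D_x-c)+o(1).\tag{10}$$
When $C\subset S$, the term containing $\bar g$ is also $o(1)$.

Let $L\psi=\lambda\psi$ with $\lambda$ admissible, and write $\psi=(\psi_C,\psi')$. Applying $R(\lambda)$ to the equation outside $C$ gives $(1+RV)\psi'=P\psi'+Rb\psi_C$. The equation on $C$ becomes
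$$F(\lambda)\psi_C=v(\lambda)^T\psi',\qquad v(z):=P(1+VR(z))^{-1}b.\tag{11}$$
Let $\varphi$ run over the eigenvectors of $L^C$ with eigenvalues $\mu_\varphi\in J$. Define
$$Y_\varphi=\|b^T\varphi\|^2+\varphi^TV\varphi,\qquad Y_C=\sum_\varphi Y_\varphi .$$
The matrix $(1+VR)^{-1}b-b$ is bounded and supported on $B$, and $\varphi\perp\mathbf 1$. Hence
$$\|\varphi^Tv(z)\|^2\lesssim Y_\varphi,\qquad\mathbb E\,Y_\varphi\lesssim p.\tag{12}$$
The expectation is conditional on the deleted graph, the edges inside $C$, and any degrees at most $2q$ in $C$.

---

We next count the eigenvalues. Choose an orthonormal eigenbasis of $h_C$ for each cluster $C$. Together with the $e_x$, $x\notin S$, these vectors form an orthonormal basis of the whole space. Call a cluster vector *resonant* if its eigenvalue is within $5a$ of $\theta$, and let $X$ be the number of resonant vectors.

A *resonant tree* is a set of $k$ sites which, with weights $D_x-c$, induces one of the weighted trees of Lemma 1. Let $X_0$ be their number. The computation leading to (4) gives
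$$\mathbb EX_0=(\nu(\theta)+o(1))N^kp^{k-1}\pi(c)^k=(\nu(\theta)+o(1))M.$$
By Lemma 1, any difference between $X$ and $X_0$ comes from clusters that have a cycle or more than $k$ sites. Since $(w\Delta)^{k+1}/p=o(M)$, (4) gives $\mathbb E|X-X_0|=o(M+1)$. For the same reason, the expected number of resonant trees that are not whole clusters is $o(M)$.

In $\mathbb EX_0^2$, disjoint non-adjacent pairs contribute $(1+o(1))(\mathbb EX_0)^2$, and the others contribute $O(M)$. Therefore, when $k\delta<\gamma$,
$$X/M\to\nu(\theta)\quad\text{and}\quad X_0/M\to\nu(\theta)\quad\text{in probability.}\tag{13}$$

For an interval $I'$, let $\Lambda(I')$ be the sum of $\|1_{I'}(L)u\|^2$ over all non-resonant basis vectors $u$, including the $e_x$. Then $n(I')\le X+\Lambda(I')$.

**Lemma 6.** *We have $\mathbb E\,n(I_3)\lesssim M+o(1)$ and $\mathbb E\Lambda(I_3)=o(M+1)$.*

*Proof.* Let $I_3\subset I'\subset I_4$, and put $\eta=\log^{-2}N$. Cut $I'$ into pieces of lengths between $\eta$ and $2\eta$. For a piece with centre $E$, take $J=[E-4\eta,E+4\eta]$.

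The function $v$ is analytic on $|z-E|\le3\eta$. By (12), it has an expansion $\sum_iv_i((z-E)/\eta)^i$ with $\|v_i\|_{HS}\lesssim3^{-i}Y_C^{1/2}$. Bessel's inequality, applied to each coefficient, gives
$$\sum_{(\lambda,\psi):\ \lambda\text{ in the piece}}\|v(\lambda)^T\psi'\|^2\lesssim Y_C .$$
If $u$ is a non-resonant vector of a cluster $C$, then (10) and (11) give
$$a|\langle u,\psi\rangle|\le\|v^T\psi'\|+o(1)\|\psi_C\|.$$
If $x\notin S$, take $C=C(x)$. Row $x$ of (11) gives
$$|\psi(x)|\lesssim|g_x|\bigl(\|v^T\psi'\|+\|\psi_{C(x)\setminus x}\|\bigr).$$
By Lemma 2(c,d), $\sum_xg_x^2\|\psi_{C(x)\setminus x}\|^2=O(1/\log N)$. So, w.o.p.,
$$\Lambda(I')\le o(1)\,n(I')+O(1)\sum_{\text{pieces}}\Bigl(\sum_{\text{clusters }C}Y_C+\sum_{x\notin S}g_x^2Y_{C(x)}\Bigr).$$

Enlarge the first inner sum to all connected sets of at most $K$ defects. Enlarge the second to all connected sets $C\ni x$ of at most $K$ sites with $C\setminus x\subset S$ and $D_x\le 2q$. These conditions involve only the edges inside $C$ and the degrees in $C$. They are independent of the deleted graph, so (12) applies.

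The expected total weights of the two sums are $O(w\Delta/p)$ and $O(1/(p\log N))$, by (3) and the computation of (4). Both are $o(1/p)$. The intervals $J$ have bounded overlap. Indicating the number of sites by a subscript, we get
$$\mathbb E\Lambda_{N'}(I')\le o(1)\max_{0\le i\le K}\mathbb E\,n_{N'-i}\bigl(I'+[-4\eta,4\eta]\bigr)+N^{-9}.$$
Insert $n\le X+\Lambda$ and iterate $\lceil\log N\rceil$ times, starting from $I_3$. The intervals stay inside $I_4$, and the final remainder is $o(1)^{\log N}N$. Since $\mathbb EX\lesssim M+o(1)$, the lemma follows. ∎

If $k\delta>\gamma$, then $M\to0$, and part (i) is proved. From now on we assume $k\delta<\gamma$. Lemma 6 and (13) give, with probability $1-o(1)$,
$$n(I_3)\le(\nu(\theta)+o(1))M,\qquad\sum_{\lambda\in I_3}\|\psi_{S^c}\|^2=o(M).\tag{14}$$

---

To see how resonant trees hybridize, we must resolve their energies down to the scale
$$t_0=\max(\sqrt p,\ pM).$$
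The disorder is discrete, so we first have to show that these energies do not lie close to a lattice.

Take $J=I_3$ from now on, and fix a sufficiently small $\varepsilon>0$. Condition on the edges inside a bounded set $C$ and on degrees $q+O(\sqrt{q\log N})$ in $C$. By Lemma 2(a), $B\cap S=\emptyset$ with probability $1-o(1)$. The last part of Lemma 4, Cauchy's formula and Markov's inequality then give, with probability $1-o(1)$,
$$F(z)=F_0(z)+O(N^\varepsilon\sqrt p),\qquad F_0(z):=L_{CC}-z-\operatorname{diag}(Z_x(z)),\tag{15}$$
uniformly on the disc $|z-\lambda_c-\theta|\le2a$.

For any of our graphs, form $r_j(E)$ from its own $R(E)$, with $r_j=0$ when $|D_j-c|\le\Delta/2$. Put $\tau=q^{-1/2}\log N$. Say that the graph has *property $\mathcal P(\Xi)$* if, for all $E\in I_1$, $N^\varepsilon\le\xi\le\Xi$ and $\vartheta\in\mathbb R$, at least half of its sites satisfy
$$\operatorname{dist}\bigl(\xi r_j(E)+\vartheta,\ 2\pi\mathbb Z\bigr)\ge\tau .$$

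This property gives an anticoncentration bound. Let $B'$ be a uniform subset, of prescribed size comparable to $q$, of any set of at least $0.9N$ sites. View it as a conditioned Bernoulli set with matching parameter $p'$. Fourier inversion in its size gives, for $N^\varepsilon\le|\xi|\le\Xi$,
$$\bigl|\mathbb E\,e^{i\xi\sum_{j\in B'}r_j}\bigr|\lesssim\sqrt q\,\sup_\vartheta\prod_j\bigl|1-p'+p'e^{i(\xi r_j+\vartheta)}\bigr|\le e^{-c_1\log^2N}.$$
Here and below, $c_1$ denotes a positive constant. Esseen's inequality [17] bounds the probability of an interval of length $s$ by $O(s)$ times the integral of this modulus over $|\xi|\le1/s$. Thus
$$\sup_y\ \mathbb P\Bigl(\Bigl|\sum_{j\in B'}r_j(E)-y\Bigr|\le s\Bigr)\lesssim N^\varepsilon s\qquad(s\ge1/\Xi,\ E\in I_1).\tag{16}$$

**Lemma 7.** *Property $\mathcal P(1/t_0)$ holds with probability $1-o(1)$.*

*Proof.* We first prove $\mathcal P(q^{3/4})$. W.o.p., nine tenths of the sites satisfy $|D_j-q|\le10\sqrt q$, and each degree is taken by $O(N/\sqrt q)$ sites. For these sites, Lemma 5 gives $r_j=1/(D_j-c)+O(\Delta/q)$.

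On this range, $d\mapsto\xi/(d-c)$ is monotone with derivative of size $\xi/(q\log N)$. The degrees that can violate the inequality therefore form $O(1+\xi/\sqrt q)$ intervals, each containing $\prec\sqrt q/\xi+\Delta$ integers. They account for a fraction
$$\prec(1+\xi/\sqrt q)(1/\xi+\Delta/\sqrt q)$$
of the sites. This is polynomially small for $N^\varepsilon\le\xi\le q^{3/4}$.

Now suppose that $\mathcal P(\Xi)$ has probability $1-o(1)$, with $\Xi\ge q^{3/4}$. We treat the frequencies $q^{3/4}\le\xi\le\min(\Xi\sqrt q,1/t_0)$. A bounded number of such steps proves the lemma.

Let $C=\{1,\dots,l\}$, where $l$ is a large constant. With probability $1-o(1)$, the set $C$ spans no edge, its degrees are within $|c-q|/2$ of $q$, estimates (9) and (15) hold, and the deleted graph has $\mathcal P(\Xi)$. In particular, $\|F^{-1}\|\lesssim q^{-1/2}$.

Let $H$ be the compression of $L$ to $\mathbb R^C\oplus\ker P$. On $\ker P$, the inverse of the compression of $L^C+V-z$ is $R(1+VR)^{-1}$. So the $C\times C$ block of $(H-z)^{-1}$ is $F(z)^{-1}$. Schur's formula gives, for $x\in C$,
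$$(L-z)^{-1}_{xx}-(F^{-1})_{xx}=y^T(L-z)^{-1}y,\qquad y=vF^{-1}e_x .$$
Let $\hat R$ and $\hat r_x$ denote the quantities $R$ and $r_x$ of the whole graph. By (12),
$$\bigl|\hat R_{xx}(z)-(F(z)^{-1})_{xx}\bigr|\lesssim\frac{Y_C/q+1_J(L)_{xx}}{|\operatorname{Im}z|}.$$
By Lemma 6 and Markov's inequality, the numerator is at most $N^\varepsilon pM/q$ with probability $1-o(1)$.

The difference on the left is analytic on the disc of (15). Multiply it by $(z-\lambda_c-\theta)^2-4a^2$, whose modulus on the boundary circle is $4a|\operatorname{Im}z|$. The maximum principle shows that the difference is $O(N^\varepsilon pM/q)$ on $I_1$. With (15), we obtain
$$\hat r_x(E)=\frac1{1+D_x-E-Z_x(E)}+O(N^\varepsilon t_0/q)\qquad(E\in I_1).\tag{17}$$
After multiplication by $\xi\le1/t_0$, the error is $o(\tau)$.

Fix $(E,\xi,\vartheta)$. By (9), $Z_x(E)$ lies in a deterministic interval of bounded length. On that interval, $\xi$ times the main term of (17) is monotone in $Z_x$, with derivative of size $\xi/(q\log N)$. For the resulting phase to lie within $3\tau$ of $2\pi\mathbb Z$, the variable $Z_x$ must belong to a union of $O(1+\xi/q)$ intervals of length $\prec\sqrt q/\xi$. By (16), this has conditional probability
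$$\prec N^\varepsilon(1+\xi/q)(\sqrt q/\xi+1/\Xi)\lesssim N^\varepsilon q^{-1/4}.$$

Given the deleted graph and the degrees, the $Z_x$ are independent. The probability that at least $l/4$ of them lie in their exceptional sets is thus at most $2^lq^{-l/20}$. For $l$ large, this beats a union bound over a net of $O(N^{10})$ triples $(E,\xi,\vartheta)$ with mesh $N^{-3}$. So, with probability $1-o(1)$ and for every triple, fewer than $l/4$ sites of $C$ violate the inequality.

If the whole graph fails the property at some triple, more than half of its sites violate the inequality there. A uniformly chosen $l$-set then contains at least $l/4$ of them with probability at least $1/3$. By exchangeability, failure has probability $o(1)$. ∎

**Lemma 8.** *Condition on a given set $C$ being a resonant tree, with unit $\theta$-eigenvector $u$. With probability $1-o(1)$, some subinterval of $I_1$ carries $1-o(1)$ of the spectral measure of $u$ and contains at most $1+3N^{5\varepsilon}Mt_0$ eigenvalues of $L$.*

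*Proof.* Fix the tree and its weights. Work on the event $\Omega$ where $B\cap S=\emptyset$ and the estimates leading to (10), (12) and (15) hold. By (10) and Cauchy's estimate, $F'(E)=-1+o(1)$ on $I_1$.

By Lemma 1, the compression $H$ therefore has exactly one eigenvalue in $I_1$, namely $\hat\lambda=\lambda_c+\theta+o(1)$. Its unit eigenvector $\hat u$ satisfies $F(\hat\lambda)\hat u_C=0$ and $1=-\hat u_C^TF'(\hat\lambda)\hat u_C$. So $\|\hat u-u\|=o(1)$ for a suitable sign.

Put $t=N^{3\varepsilon}t_0$ and $z=\hat\lambda+it$. We claim that, with probability $1-o(1)$,
$$\sum_\varphi\frac{p+Y_\varphi}{|\mu_\varphi-z|}\le N^{2\varepsilon}pM=o(t).\tag{18}$$
Fix a deleted graph with $\mathcal P(1/t_0)$. Split each $b_x$ at random into two nearly equal halves, $b=b'+b''$. With the corresponding notation, $Y_\varphi\le2Y_\varphi'+2Y_\varphi''$. Given $b'$, the $Z_x(E)$ are independent and obey (16).

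It follows that $F_0(E)$ has an eigenvalue in $(-s,s)$ with conditional probability $O(N^\varepsilon s)$, for $s\ge t_0$. To see this, pass from $F_0+s$ to $F_0-s$ by lowering one diagonal entry at a time, as in [18]. With the other entries fixed, the number of negative eigenvalues is a monotone function of $Z_x$ with at most one jump. So it changes only if $Z_x$ lies in a given interval of length $2s$.

On $\Omega$, if $\mu_\varphi\in I_1$, $s\ge t$ and $|\hat\lambda-\mu_\varphi|\le s$, then $F_0(\mu_\varphi)$ has an eigenvalue in $(-3s,3s)$. We have $\mathbb EY'_\varphi\lesssim p$, and the two halves can be exchanged. Hence
$$\mathbb E\bigl[1_\Omega\,(p+Y_\varphi)\,1\{|\hat\lambda-\mu_\varphi|\le s\}\bigr]\lesssim N^\varepsilon ps .$$
Eigenvalues $\mu_\varphi\notin I_1$ are at distance at least $a/2$ from $\hat\lambda$. Sum over dyadic $s$ and over $\varphi$, and use Lemma 6 and Markov's inequality. This proves (18), which also implies $Y_C=o(t)$.

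Decompose the space into the line of $\hat u$, its complement $\mathcal H$ in $\mathbb R^C\oplus\ker P$, and $\operatorname{Ran}P$. The block of $L$ on $\mathcal H$ has no spectrum in $I_1$. Its coupling to $\operatorname{Ran}P$ has squared norm $O(Y_C)$, and $\|PVP\|\le Y_C$. Eliminating $\mathcal H$ by Schur's formula, at any spectral parameter within $2t$ of $\hat\lambda$, thus leaves the matrix $\operatorname{diag}(\mu_\varphi)+o(t)$ on $\operatorname{Ran}P$.

The vector $\hat u$ couples only to $\operatorname{Ran}P$, through $-v(\hat\lambda)\hat u_C$. By (12) and (18),
$$\langle\hat u,(L-z)^{-1}\hat u\rangle^{-1}=-it+O\Bigl(\sum_\varphi\frac{Y_\varphi}{|\mu_\varphi-z|}\Bigr)=-it+o(t).$$
So $t^2/((\lambda-\hat\lambda)^2+t^2)$ has integral $1-o(1)$ against the spectral measure of $\hat u$. The interval $[\hat\lambda-t,\hat\lambda+t]$ therefore carries mass $1-o(1)$, for $\hat u$ and for $u$.

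By the same elimination and Sylvester's law of inertia, the compression of $L$ to $\hat u^\perp$ has at most $\#\{\varphi:|\mu_\varphi-\hat\lambda|\le2t\}$ eigenvalues in this interval. By (18), that number is at most $3tN^{2\varepsilon}M$. Interlacing adds at most one. ∎

By Markov's inequality, with probability $1-o(1)$, all but $o(M)$ resonant trees are whole clusters and satisfy Lemma 8. Their vectors $u$ are orthonormal, so $n(I_1)\ge(\nu(\theta)-o(1))M$. With (14), this proves (ii).

If $k\delta>\gamma/2$, then $Mt_0=M\sqrt p$ is polynomially small. For small $\varepsilon$, the interval of Lemma 8 contains exactly one eigenvalue, whose eigenvector is $\pm u+o(1)$. Different trees give different eigenvectors. By (ii), these exhaust all but $o(M)$ of the eigenvectors in $I_1$. This proves (iii).

If $k\delta<\gamma/2$, then $Mt_0=pM^2$. Put $m=4N^{5\varepsilon}pM^2$, and consider the array $\langle u,\psi\rangle^2$, with rows indexed by these trees and columns by the eigenvectors in $I_1$. Each row has mass $1-o(1)$ on at most $m$ entries. It therefore has mass $1-o(1)$ on entries exceeding $1/(m\log N)$.

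The numbers of rows and columns are asymptotically equal, and each column sums to at most one. So all but $o(M)$ columns have mass $1-o(1)$ on such entries, of which a column has at most $m\log N$. The corresponding eigenvectors have mass $1-o(1)$ on at most $km\log N$ sites. This is the first half of (iv).

---

It remains to show that the trees do hybridize when $k\delta<\gamma/2$. We reinsert one site into a graph that has many eigenvalues near the energy considered. The idea goes back to Erdős, Schlein and Yau [19]. Here the nearby eigenvectors live almost entirely on defects, which the new site rarely touches. We therefore need to know that their tails are well spread.

**Lemma 9.** *Fix $\epsilon>0$. W.o.p., every unit vector $\varphi\perp\mathbf 1$ with $\|(L-\lambda_c)\varphi\|\le|\theta|+1$ has mass at least $N^{-\epsilon}$ outside every set of at most $N/\sqrt q$ sites.*

*Proof.* We use a net argument of the kind familiar for sparse matrices [20]. Put $\bar A=A-p\mathbf1\mathbf1^T$. The matrix Bernstein inequality gives $\|\bar A\|\prec\sqrt q$. Write $u^*_l$ for the $l$-th largest modulus of the coordinates of $u$. Choose boundedly many integers
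$$1=l_0<l_1<\dots<l_s=\lfloor N/\sqrt q\rfloor+1,\qquad l_{i+1}\le q^{1/4}l_i.$$

Fix a set $\Gamma$ of $l_{i+1}$ sites, a vector $u$ supported on $\Gamma$ with $\|u\|\le1$, and $l_i\le l\le l_{i+1}$. The variables $(\bar Au)(x)$, $x\notin\Gamma$, are independent, and
$$\mathbb P\bigl(|(\bar Au)(x)|\ge c_1u_l^*\max(1,\sqrt{lp})\bigr)\ge c_1\min(1,lp).$$
For large $lp$, this is the Kolmogorov–Rogozin inequality [17]. Otherwise, take the $\min(l,\lfloor1/p\rfloor)$ largest coordinates and condition on the other edges of $x$. If the value with no edge to these coordinates is less than $u^*_l/2$ in modulus, the value with exactly one such edge is at least $u^*_l/2$.

By Chernoff's bound, $\|(\bar Au)_{\Gamma^c}\|\gtrsim\sqrt{ql}\,u_l^*$ outside an event of probability $\exp(-c_1\min(ql_i,N))$. There are $\exp O(l_{i+1}\log N)$ choices of $\Gamma$, $l$, and $u$ in a net of mesh $N^{-2}$. So, w.o.p. and for all such $\Gamma,u,l$,
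$$\sqrt{ql}\,u^*_l\lesssim\|(\bar Au)_{\Gamma^c}\|+1 .$$

Let $\Gamma$ carry the $l_{i+1}$ largest coordinates of $\varphi$, and take $u=\varphi_\Gamma$. Since $\varphi\perp\mathbf 1$,
$$\bar A\varphi_\Gamma=(\operatorname{diag}(D_x)-\lambda_c)\varphi-(L-\lambda_c)\varphi-\bar A\varphi_{\Gamma^c}.$$
Hence $\|(\bar Au)_{\Gamma^c}\|\prec\sqrt q\,\|\varphi_{\Gamma^c}\|+1$. Put $T_i=\sum_{l\ge l_i}(\varphi^*_l)^2$. We have shown that $l(\varphi_l^*)^2\prec T_{i+1}+1/q$ for $l_i\le l\le l_{i+1}$. Summing gives $T_i\prec T_{i+1}+1/q$. Therefore $1=T_0\prec T_s+1/q$, which is the claim. ∎

Put $\eta=N^{4\varepsilon}/M$, so that $pN^{4\varepsilon}\le\eta=o(1)$. Let $n(\lambda,s)$ and $n^x(\lambda,s)$ count the eigenvalues of $L$ and $L^x$ within $s$ of $\lambda$. Let $B(x)$ be the set of neighbours of $x$.

**Lemma 10.** *W.o.p., for every $x$ and every eigenpair $(\lambda,\psi)$ of $L$ with $\lambda\in I_1$ and $n^x(\lambda,\eta)\ge N^{2\varepsilon}$,*
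$$|\psi(x)|\le\eta/\sqrt p+N^{-\varepsilon/4}\|\psi_{B(x)}\| .\tag{19}$$

*Proof.* Fix $x$ and a point $E\in\eta\mathbb Z$ within $\eta$ of $I_1$. When possible, let $\Pi$ project onto $\lceil N^{2\varepsilon}\rceil$ eigenvectors of $L^x$ with eigenvalues within $2\eta$ of $E$, chosen as a function of $L^x$.

Call $j$ *heavy* if $\Pi_{jj}>pN^\varepsilon$, and *light* otherwise. There are at most $2N^\varepsilon/p\le N/\sqrt q$ heavy sites. Reveal the edges from $x$ to them. W.o.p. there are $O(N^\varepsilon)$ such edges. Let $\Pi'$ project onto the vectors of $\operatorname{Ran}\Pi$ that vanish at all heavy neighbours of $x$. Its rank is at least $N^{2\varepsilon}/2$, so Lemma 9 gives
$$\sum_{j\text{ light}}\Pi'_{jj}\ge N^{7\varepsilon/4}.$$

The edges from $x$ to light sites are independent of $\Pi'$. Let $\chi_j=b_x(j)-p$ on light sites, and $\chi_j=0$ elsewhere. Since $\Pi'\mathbf 1=0$, we have $\|\Pi'b_x-\Pi'\chi\|^2\le2pN^\varepsilon$.

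By Chernoff's bound, the diagonal part of $\chi^T\Pi'\chi$ is $\gtrsim pN^{7\varepsilon/4}$. By Lemma 3, its off-diagonal part is $\prec pN^\varepsilon$. The same bound holds for the Hilbert–Schmidt norm of the off-diagonal part of $\Pi'_{BB}$. Thus
$$\|\Pi'b_x\|^2\gtrsim pN^{7\varepsilon/4},\qquad\|\Pi'1_B\|^2=\|\Pi'_{BB}\|\prec pN^\varepsilon .$$

Given $(\lambda,\psi)$, choose $E$ within $\eta$ of $\lambda$. Apply $\Pi'$ to $(L^x-\lambda)\psi'=\psi(x)b_x-\psi_B$. This gives
$$|\psi(x)|\,\|\Pi'b_x\|\le3\eta+\|\Pi'1_B\|\,\|\psi_B\|,$$
and (19) follows. ∎

Deleting a site changes the Laplacian by a matrix of rank about $q$. Interlacing alone is therefore too weak to verify the hypothesis of Lemma 10.

**Lemma 11.** *With probability $1-o(1)$, all but $o(M)$ eigenvalues $\lambda\in I_1$ satisfy $n^x(\lambda,\eta)\ge N^{2\varepsilon}$ for every $x$.*

*Proof.* We first show that, for all $x$ and all $E\in I_3\cap p\mathbb Z$, the numbers of eigenvalues of $L$ and $L^x$ below $E$ differ by
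$$O_\prec\Bigl(1+\sum_{|\mu-E|\le4}\frac p{|\mu-E|+p}\Bigr),\tag{20}$$
where $\mu$ runs over the eigenvalues of $L^x$.

By interlacing, we may replace $L$ by $L^x+V$. Compress $L^x$ and $L^x+V$ to the span of the eigenvectors with $|\mu-E|>p$. The change in each count is at most the codimension, which is covered by (20). Let $\mathcal G$ be the inverse of $L^x-E$ on this span.

As $s$ goes from 0 to 1, an eigenvalue of the compressed $L^x+sV$ crosses $E$ only when $-1/s$ is an eigenvalue of $\mathcal G_{BB}$, with the same multiplicity. Now $\mathcal G\ge-Q-1/4$, where
$$Q=\sum_{p<|\mu-E|\le4}\frac{\varphi_\mu\varphi_\mu^T}{|\mu-E|}.$$
So the number of crossings is at most the number of eigenvalues of $Q_{BB}$ that are at least $3/4$. Remove the indices with $Q_{jj}>1$ and bound the rest by the trace. The number is then
$$\lesssim\sum_{j\in B}\min(1,Q_{jj})\prec1+p\operatorname{Tr}Q,$$
which proves (20).

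Call an eigenvalue $\lambda\in I_1$ *typical* if
$$\frac{n(\lambda,\eta/2)}\eta\ge N^{-\varepsilon}\,\frac{n(\lambda,s)}s\qquad\text{for all }\eta\le s\le2a.$$
To count the others, fix a dyadic scale $s$. Partition the line into large cells of length $s$ and small cells of length $\eta/2$. If $\lambda$ fails at a scale in $[s/2,s]$, its small cell holds at most a fraction $2N^{-\varepsilon}\eta/s$ of the eigenvalues of $I_3$ in the three nearest large cells. Summing over cells and scales gives $O(N^{-\varepsilon}\log N)\,n(I_3)=o(M)$ atypical eigenvalues.

Fix a typical $\lambda$, and put $n_0=n(\lambda,\eta/2)$. Taking $s=2a$ and using (ii) gives $n_0\gtrsim N^{3\varepsilon}$. For any $x$, put
$$\mathfrak d=\max_{\eta\le s\le a}\ n^x(\lambda,s)/s .$$
For $\eta\le s\le2a$, average (20) over the grid points with $s/2<|E-\lambda|<s$, on either side of $\lambda$. Each summand has average $\prec p/(|\mu-\lambda|+s)$. Eigenvalues within $a$ of $\lambda$ contribute $\prec p\mathfrak d$, and the others contribute $\prec1$ by Lemma 5. Choosing a good grid point on each side gives
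$$\begin{aligned}n^x(\lambda,s/2)&\le n(\lambda,s)+O_\prec(1+p\mathfrak d),\\ n(\lambda,s/2)&\le n^x(\lambda,s)+O_\prec(1+p\mathfrak d).\end{aligned}$$

Let $s_*$ attain $\mathfrak d$. The first inequality at $s=2s_*$, together with typicality, gives
$$\mathfrak ds_*\le2N^\varepsilon s_*n_0/\eta+O_\prec(1+p\mathfrak d).$$
Since $s_*\ge\eta\ge pN^{4\varepsilon}$, we get $\mathfrak d\lesssim N^\varepsilon n_0/\eta$, and hence $p\mathfrak d\lesssim N^{-3\varepsilon}n_0$. The second inequality at $s=\eta$ now gives $n^x(\lambda,\eta)\ge n_0/2\ge N^{2\varepsilon}$. ∎

Thus (19) holds at every site for all but $o(M)$ eigenvectors in $I_1$. By Lemma 2(d), each site has at most $K$ neighbours in $S$. For any set $\Gamma$ of at most $N^{-9\varepsilon}pM^2$ sites, it follows that
$$\|\psi_{\Gamma\cap S}\|^2\le\frac{2|\Gamma|\eta^2}p+2N^{-\varepsilon/2}\sum_{x\in S}\|\psi_{B(x)}\|^2\le2N^{-\varepsilon}+2KN^{-\varepsilon/2}.$$
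By (14), all but $o(M)$ of these eigenvectors have mass $o(1)$ outside $S$. Since $pM^2=N^{\gamma-2k\delta+o(1)}$ and $\varepsilon$ is arbitrarily small, this proves the second half of (iv) and completes the proof of the theorem. ∎

At polynomial connectivity, then, the single defect picture gives the positions and weights of the dominant peaks. It does not decide whether they are localized. That is decided by $pM^2$, which takes a different power of $N$ in each generation, and the generations are interleaved along the energy axis.

Our proof does not cover the borderline cases $k\delta=\gamma/2$ for the eigenvectors and $k\delta=\gamma$ for the eigenvalue count. It says nothing about the exceptional eigenvectors within a peak. It also requires $q$ to be a power of $N$, so it does not apply at the fixed connectivity simulated in [3]. The alternation rests on the integrality of the degrees. Whether any trace of it survives in amorphous media, where the couplings vary continuously, is left open.
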